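# A short proof of the cube root limit theorem for the minimum volume ellipsoid

Claude

*Autonomous unpublished manuscript*

> Davies showed that the center and shape of Rousseeuw's minimum volume ellipsoid, magnified by $n^{1/3}$, converge weakly to the maximizer of a Gaussian process with quadratic drift. We give a short proof without empirical process theory. Once the indicator of an ellipsoid has been averaged over dilations of size $1/n$, Kolmogorov's moment criterion is sufficient.

## 1. Introduction and notation

**1.1. Introduction.** Rousseeuw (1985) proposed estimating multivariate location and dispersion by the smallest ellipsoid covering a prescribed fraction of the sample. On the line, with the fraction one half, this is the shortest half-sample. Its position converges at the rate $n^{-1/3}$ [Andrews et al. (1972), Kim and Pollard (1990)] and its length at the rate $n^{-1/2}$ [Grübel (1988)]. The main result in $k$ dimensions is Theorem 8 of Davies (1992). It identifies the cube root limit of the center and shape, and shows it to be independent of the Gaussian limit of the radius.

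Davies's proof has several stages. Consistency comes from a continuity theorem, which rests on the uniqueness theorem of Davies (1987). The radius is treated next, by two comparison lemmas from that paper and the uniform central limit theorem for Vapnik–Červonenkis classes. The cube root rate and the equicontinuity of the rescaled process are then drawn from the maximal inequalities of Kim and Pollard (1990). Nolan (1991) proves a similar limit theorem for the excess-mass ellipsoid. The closest later work is Berthet and Einmahl (2022), which covers general classes of convex sets by means of the local empirical process of Einmahl and Khmaladze (2011), under bracketing or Vapnik–Červonenkis conditions.

Our proof is based on averaging the indicator of each ellipsoid over dilations by factors between $1$ and $e^{1/n}$. Because dilations are nested, the inequalities defining the estimator pass directly to the averages, so the original empirical process never has to be controlled. At this width, the increments of the rescaled averaged process obey the same moment bounds as Brownian motion at all distances, however small. This one bound gives consistency, both rates of convergence and tightness. The only other probabilistic tools are the law of large numbers, Lindeberg's theorem and the basic theory of weak convergence of continuous processes. We know of no earlier use of this device for the problem.

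The remaining ingredients are known. The identity in Lemma 2(a) is the basis of the excess mass approach [Müller and Sawitzki (1991), Polonik (1997)]. Berthet and Einmahl (2022) use it to obtain the drift, and they also describe sets by the displacement of their boundaries. The scheme of rescaling, summing over dyadic shells and passing to the argmax is that of Kim and Pollard (1990). Moment bounds on the increments of a rescaled criterion are central to Ibragimov and Has'minskii (1981), and our averaging is analogous to the polygonal interpolation in Donsker's theorem.

Section 2 contains the geometry. Section 3 deals with existence and, as a by-product, recovers Davies's exact Hölder condition. The limit theorem is proved in Section 4, where we also correct two constants in the original statement. Two standard lemmas are proved in the Appendix.

**1.2. Notation.** We fix $k\ge1$ and $0<\varepsilon<1$ and put $p=1-\varepsilon$. The distribution $P$ on $\mathbb R^k$ has density $f(\|x\|^2)$, where $f:[0,\infty)\to[0,\infty)$ is nonincreasing. The closed ball $B$ with center $0$ and radius $\tau$ satisfies $P(B)=p$. We assume that $f$ is differentiable at the point $\tau^2$, with $f'(\tau^2)<0$. Then $f(\tau^2)>0$, and $f(\|x\|^2)-f(\tau^2)$ is positive in the interior of $B$ and negative outside $B$.

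The empirical measure of independent observations $X_1,\dots,X_n$ from $P$ is $P_n$. Sets are identified with their indicators, and $Qg=\int g\,dQ$. Lebesgue measure is $m$, the unit ball has volume $V_k$, and $du$ is surface measure on the unit sphere (counting measure if $k=1$).

Let $\mathcal X$ be the space of symmetric $k\times k$ matrices with trace zero, and let $\Theta=\mathcal X\times\mathbb R^k$. Each nondegenerate closed ellipsoid has a unique representation

$$E(w)=\mu+e^{s}e^{A}B,\qquad w=(\theta,s),\quad \theta=(A,\mu)\in\Theta,\quad s\in\mathbb R,$$

and its volume is $e^{ks}m(B)$. We identify $\Theta\times\mathbb R$ with $\mathbb R^d$, taking $s$ as the last coordinate, and $\theta$ with $(\theta,0)$. The maximum norm is $|\cdot|$, and $\iota=(0,0,1)$ is the direction of dilation. The letters $C$ and $c$ stand for positive constants which may change from line to line but do not depend on $n$. Following Davies's numbering, we put

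$$c_0=V_k\tau^kf(\tau^2),\qquad c_2=V_k\tau^kf'(\tau^2),\qquad c_3=\frac{2\tau^2c_2}{k+2}.$$

## 2. The mass of an ellipsoid

**LEMMA 1.** *For $w,w'$ in any fixed bounded set,*

$$E(w')\subset E(w+C|w-w'|\iota),\qquad m(E(w)\triangle E(w'))\le C|w-w'|.$$

PROOF. If $x=\mu'+e^{s'}e^{A'}y$ with $y\in B$, then $e^{-s}e^{-A}(x-\mu)=y+O(|w-w'|)$. This gives the inclusion. Hence $m(E(w')\setminus E(w))\le (e^{kC|w-w'|}-1)m(E(w))$, and the same holds with $w$ and $w'$ interchanged. □

For a unit vector $u$ put $h_w(u)=\tau(s+u^TAu)+\mu^Tu$, and define

$$N(w)=\tau^{k-1}f(\tau^2)\int|h_w|\,du,\qquad q(w)=\tau^k|f'(\tau^2)|\int h_w^2\,du.$$

If $h_w$ vanishes identically, its odd and even parts give $\mu=0$ and $A+sI_k=0$, so $w=0$. Thus $N$ is a norm and $q$ is a positive definite quadratic form. On diagonalizing $A$ and using $\int u_i^2\,du=V_k$ and $\int u_i^2u_j^2\,du=(1+2\delta_{ij})V_k/(k+2)$, we find

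$$-q(A,\mu,0)=c_2\|\mu\|^2+c_3\operatorname{tr}A^2. \tag{1}$$

**LEMMA 2.** *Let $D(w)=\int_{E(w)\triangle B}|f(\|x\|^2)-f(\tau^2)|\,dx$. Then:*

(a) $P(E(w))=p+c_0(e^{ks}-1)-D(w)$.

(b) *$D(w)=q(w)+o(|w|^2)$ as $w\to0$, and $D(w)\ge c|w|^2$ on any fixed bounded set.*

(c) *$\alpha^{-1}P(E(\alpha t)\triangle E(\alpha t'))\to N(t-t')$ as $\alpha\downarrow0$, for all $t,t'\in\mathbb R^d$. The same is true with $f(\tau^2)m$ in place of $P$.*

PROOF. For (a), integrate $f(\|x\|^2)-f(\tau^2)$ against $E(w)-B$ and note that the product is nowhere positive.

For small $w$ we have $E(w)=\{ru:\|u\|=1,\ 0\le r\le\rho_w(u)\}$, where $\|e^{-s}e^{-A}(\rho_w(u)u-\mu)\|=\tau$. This equation gives first $\rho_w(u)=\tau+O(|w|)$ and then, on linearizing,

$$\rho_w(u)=\tau+h_w(u)+O(|w|^2)$$

uniformly in $u$. Integration in polar coordinates now gives (c). It also gives the expansion in (b), because

$$|f(r^2)-f(\tau^2)|\,r^{k-1}=2\tau^k|f'(\tau^2)|\,|r-\tau|\,(1+o(1)),\qquad r\to\tau.$$

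The expansion implies the lower bound near $0$. Away from $0$ the function $D$ is continuous by Lemma 1. It is positive there, since distinct ellipsoids differ by a set of positive volume. The lower bound follows by compactness. □

## 3. Existence and continuity

**3.1. Existence.** A minimum volume ellipsoid of a distribution $Q$ at level $p$ is an $E(w)$ which minimizes $s$ subject to $Q(E(w))\ge p$. By Fatou's lemma, $w\mapsto Q(E(w))$ is upper semicontinuous. A minimizer therefore exists if, for some $s_0$, the feasible $w$ with $s\le s_0$ form a nonempty bounded set.

**LEMMA 3.** *There is an $R\ge1$ such that the following holds for $Q=P$ and, with probability tending to $1$, for $Q=P_n$: every $w$ with $s\le1$ and $Q(E(w))\ge p/2$ satisfies $|w|\le R$.*

PROOF. Take a cube $K$ with $P(K^c)<p/4$ and divide it into subcubes of side $\delta$. For $Q=P$, we have $Q(K^c)<p/4$ and every subcube has mass less than $2f(0)\delta^k$. For fixed $\delta$ these finitely many inequalities also hold for $Q=P_n$ with probability tending to $1$.

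If an ellipsoid $E$ has a semiaxis of length at most $\delta$, the subcubes meeting it lie in a slab of width $2(1+\sqrt k)\delta$. Hence $Q(E)<p/4+C\delta$, with $C$ independent of $\delta$. Fix $\delta$ so that $C\delta<p/4$. Then any $E(w)$ as in the lemma meets $K$ and has all its semiaxes longer than $\delta$. Their product is at most $(e\tau)^k$, so they are also bounded above, and the center is bounded. □

We keep this $R$ from now on. For $P_n$ we allow any level $p_n=p+O(1/n)$. This includes Davies's level $1-\varepsilon$ and, for $p=1/2$, Rousseeuw's level $([n/2]+1)/n$.

**LEMMA 4.** *With probability tending to $1$, $P_n$ has a minimum volume ellipsoid at level $p_n$, and every such ellipsoid $E(w)$ satisfies $s\le n^{-2/5}$ and $|w|\le R$.*

PROOF. By Lemma 2, the ball $E(n^{-2/5}\iota)$ has $P$-mass $p+(kc_0+o(1))n^{-2/5}$. By Chebyshev's inequality, its $P_n$-mass is at least $p_n$ with probability tending to $1$. Now apply Lemma 3. □

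**3.2. Continuity.** The result of this subsection is Theorem 6 of Davies (1992). It is not needed in Section 4. In our coordinates, his distance $d_{\mathfrak E}(P,Q)$ is the infimum of those $\eta>0$ for which, for all $w$,

$$P(E(w))\le Q(E(w+\eta\iota/2))+\eta,\qquad Q(E(w))\le P(E(w+\eta\iota/2))+\eta.$$

**THEOREM 1.** *Let $\eta>0$ be sufficiently small. If $d_{\mathfrak E}(P,Q)<\eta$, then $Q$ has a minimum volume ellipsoid at level $p$, and every such $E(w)$ satisfies $|w|\le C\eta^{1/2}$. For some $Q$ with $d_{\mathfrak E}(P,Q)\le\eta$, every such $E(w)$ satisfies $|w|\ge c\eta^{1/2}$.*

PROOF. With $a=2/(kc_0)$, Lemma 2 gives $P(E(a\eta\iota))\ge p+\eta$, so $(a+\frac12)\eta\iota$ is feasible for $Q$. Let $w$ be any feasible point with $s\le(a+\frac12)\eta$, and put $w'=w+\eta\iota/2$. Then $P(E(w'))\ge p-\eta$, so Lemmas 3 and 2 give

$$c|w'|^2\le D(w')\le\eta+c_0(e^{k(a+1)\eta}-1)\le C\eta.$$

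This proves existence and the upper bound.

Next let $Q=(1-\eta)P+\eta\delta_x$, where $x=(\tau+b\eta^{1/2})u$ and $\|u\|=1$. The ball $B+b\eta^{1/2}u$ contains $x$, and by Lemma 2 its $Q$-mass is at least $p+\eta(\varepsilon-Cb^2)$. For a small fixed $b>0$ it is thus feasible, and each minimizer has $s\le0$. Lemma 2(a) then gives $P(E(w))\le p$, which forces $x\in E(w)$. By Lemma 1, $\tau+b\eta^{1/2}\le\tau e^{C|w|}$. □

## 4. Weak convergence

**4.1. The averaged process.** We use Kolmogorov's criterion in the following form [compare Revuz and Yor (1999), Theorem I.2.1].

**LEMMA 5.** *Let $G$ be a continuous process on $[-1,1]^d$ with $\|G(t)-G(t')\|_{L^{4d}}\le \kappa|t-t'|^{1/2}$. Then, with $C_d$ depending only on $d$,*

$$\mathbb E\sup_{|t-t'|\le\delta}|G(t)-G(t')|\le C_d\kappa\delta^{1/4},\qquad 0<\delta\le1.$$

PROOF. See the Appendix. □

Put $\alpha=n^{-1/3}$ and define

$$\varphi_w=n\int_0^{1/n}E(w+y\iota)\,dy,$$

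$$Z_n(t)=\alpha^{-2}(P_n-P)(\varphi_{\alpha t}-\varphi_0),\qquad W_n=n^{1/2}(P_n-P)(B).$$

For $w,w'$ in a fixed bounded set we have

$$\varphi_w\ge E(w),\qquad P(\varphi_w-E(w))\le C/n, \tag{2}$$

$$P|\varphi_w-\varphi_{w'}|\le C|w-w'|, \tag{3}$$

$$|\varphi_w-\varphi_{w'}|\le\min(1,Cn|w-w'|)\le(Cn|w-w'|)^{1/2}. \tag{4}$$

Here (2) and (3) follow from the volume bound in Lemma 1, as the density is bounded. For (4), the inclusion in Lemma 1 gives $\varphi_{w'}\le\varphi_{w+b\iota}$ with $b=C|w-w'|$, and shifting the interval of integration gives $\varphi_{w+b\iota}\le\varphi_w+nb$.

In particular, $Z_n$ is a random element of the Polish space $\mathcal C$ of continuous functions on $\mathbb R^d$ with the topology of locally uniform convergence.

**LEMMA 6.** (a) *$M_n=\sup_{|t|\le R/\alpha}|Z_n(t)|/(1+|t|)$ satisfies $\mathbb EM_n\le C$.*

(b) *$(Z_n,W_n)\Rightarrow(Z,W)$ in $\mathcal C\times\mathbb R$. Here $Z$ is a zero-mean Gaussian process with covariance*

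$$\Gamma(t,t')=\tfrac12\big(N(t)+N(t')-N(t-t')\big), \tag{5}$$

*and $W$ is an independent normal variable with mean $0$ and variance $\varepsilon(1-\varepsilon)$.*

PROOF. Let $t\neq t'$ with $|t|,|t'|\le2R/\alpha$, and put $g=\varphi_{\alpha t}-\varphi_{\alpha t'}$. Then $Z_n(t)-Z_n(t')=\sum_1^n\xi_i$ with $\xi_i=\alpha(g(X_i)-Pg)$. As $n\alpha^3=1$, (4) and (3) give

$$|\xi_i|\le b,\qquad \sum_1^n\mathbb E\xi_i^2\le b^2,\qquad\text{where } b=C|t-t'|^{1/2}.$$

Since $e^x\le1+x+x^2$ for $|x|\le1$, we obtain $\mathbb E\exp(\pm\sum\xi_i/b)\le e$. Hence

$$\|Z_n(t)-Z_n(t')\|_{L^{4d}}\le C|t-t'|^{1/2}. \tag{6}$$

Lemma 5 therefore applies to $G(t)=r^{-1/2}Z_n(rt)$, with the same $\kappa$ for all $n$ and all $0<r\le2R/\alpha$. As $Z_n(0)=0$, the Arzelà–Ascoli theorem shows that $(Z_n)$ is tight in $\mathcal C$. Taking $\delta=1$ also gives $\mathbb E\sup_{|t|\le r}|Z_n(t)|\le Cr^{1/2}$. Summing over $r=2^j$, we get $\mathbb EM_n\le C\sum_{j\ge0}2^{-j/2}$, which is (a).

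It remains to identify the finite-dimensional limits. For fixed $t$ and $t'$, (2), (3) and Lemma 2(c) give

$$\operatorname{Var}(Z_n(t)-Z_n(t'))=\alpha^{-1}\big(Pg^2-(Pg)^2\big)=\alpha^{-1}P(E(\alpha t)\triangle E(\alpha t'))+O(\alpha)\to N(t-t').$$

So the covariances of $Z_n$ converge to (5). Moreover $\operatorname{Var}W_n=\varepsilon(1-\varepsilon)$, and by (3)

$$|\operatorname{Cov}(Z_n(t),W_n)|\le\alpha n^{1/2}P|\varphi_{\alpha t}-\varphi_0|=O(n^{-1/6}).$$

The summands of $Z_n(t)$ and $W_n$ are bounded by $2\alpha$, so Lindeberg's theorem completes the proof. □

**4.2. The limit theorem.** The next fact is due to Kim and Pollard (1990), Lemma 2.6.

**LEMMA 7.** *Let $Y$ be a Gaussian process on $\Theta$ with continuous paths and continuous covariance. Suppose that $\operatorname{Var}(Y(\theta)-Y(\theta'))>0$ for $\theta\ne\theta'$. Then, almost surely, $Y$ has at most one maximizer.*

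PROOF. See the Appendix. □

Let $E(\hat w_n)$, with $\hat w_n=(\hat A_n,\hat\mu_n,\hat s_n)$, be any measurable choice of a minimum volume ellipsoid of $P_n$ at level $p_n$. Put $\hat w_n=0$ if there is none. In Davies's coordinates,

$$E(\hat w_n)=\{x:\|(I_k+\hat\Xi_n)^{-1}(x-\hat\mu_n)\|\le\tau(1+\hat v_n)\},$$

where $I_k+\hat\Xi_n=e^{\hat A_n}$ has determinant $1$ and $1+\hat v_n=e^{\hat s_n}$.

**THEOREM 2.** *Let $Z$ and $W$ be the independent Gaussian limits of Lemma 6. Almost surely,*

$$Z(\Xi,\mu)+c_2\|\mu\|^2+c_3\operatorname{tr}\Xi^2,\qquad(\Xi,\mu)\in\Theta,$$

*has exactly one maximizer $(\Xi^*,\mu^*)$, and*

$$\big(n^{1/3}\hat\Xi_n,\ n^{1/3}\hat\mu_n,\ n^{1/2}\hat v_n\big)\Rightarrow\big(\Xi^*,\ \mu^*,\ -W/(kc_0)\big).$$

*The process $Z$ is nondegenerate, that is, $\mathbb E(Z(\theta)-Z(\theta'))^2>0$ for $\theta\ne\theta'$. With $F_\beta(\Xi,\mu)=\beta\mu+(I_k+\beta\Xi)B$, its covariance on $\Theta$ is*

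$$\Gamma(\theta,\theta')=f(\tau^2)\lim_{\beta\downarrow0}\frac1\beta\int(F_\beta(\theta)-B)(F_\beta(\theta')-B)\,dm. \tag{7}$$

PROOF. We work on the event of Lemma 4. Put $\hat t_n=\hat w_n/\alpha$, $\sigma_n=\hat s_n/\alpha$ and

$$Y_n(t)=Z_n(t)-\alpha^{-2}D(\alpha t).$$

By Lemmas 2(b) and 6, $(Y_n,W_n)\Rightarrow(Y,W)$ with $Y=Z-q$, and

$$Y_n(\hat t_n)\le M_n(1+|\hat t_n|)-c|\hat t_n|^2. \tag{8}$$

The ellipsoid $E(\hat w_n)$ has empirical mass at least $p_n$, while every ellipsoid of smaller volume has mass less than $p_n$. Averaging, we obtain for each $\theta\in\Theta$

$$P_n\varphi_{(\alpha\theta,\,\hat s_n-1/n)}\le p_n\le P_n\varphi_{\hat w_n}. \tag{9}$$

By Lemma 2(a) and (2), uniformly in $|w|\le2R$,

$$P_n\varphi_w=p_n+c_0(e^{ks}-1)+n^{-1/2}W_n+\alpha^2Y_n(w/\alpha)+O_p(1/n).$$

Define $L_n$ by

$$c_0(e^{k\hat s_n}-1)+n^{-1/2}W_n=-\alpha^2L_n. \tag{10}$$

For each fixed $\theta$, (9) then becomes

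$$Y_n(\theta,\sigma_n-\alpha^2)+o_p(1)\le L_n\le Y_n(\hat t_n)+o_p(1). \tag{11}$$

We first read off the rates. The right-hand side of (8) is at most $M_n+M_n^2/(4c)$, so $L_n$ is bounded above in probability. By (10), the negative part of $\hat s_n$ is $O_p(n^{-1/2})$. Since also $\hat s_n\le n^{-2/5}$, we have $\sigma_n\to0$ in probability. By the tightness of $(Y_n)$, the left-hand side of (11) is therefore $Y_n(\theta,0)+o_p(1)$. For $\theta=0$ this is $o_p(1)$. Thus (11) gives $L_n=O_p(1)$ and, together with (8), $\hat t_n=O_p(1)$.

The sequence $(Y_n,W_n,\hat t_n)$ is consequently tight, and each subsequential weak limit has the form $(Y,W,(\theta^*,0))$. Evaluation is continuous on $\mathcal C\times\mathbb R^d$, so (11) gives $Y(\theta)\le Y(\theta^*)$ almost surely for each $\theta\in\Theta$. By continuity, $\theta^*$ almost surely maximizes $Y$ over $\Theta$.

By (1), the restriction of $Y$ to $\Theta$ is the process in the theorem. Its increments have variance $N(\theta-\theta')>0$, so Lemma 7 shows that $\theta^*$ is its only maximizer. All subsequential limits thus have the same law, and $(\hat t_n,W_n)\Rightarrow((\Xi^*,\mu^*,0),W)$. The stated convergence follows, since $\hat\Xi_n=\hat A_n+O_p(\alpha^2)$ and, by (10),

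$$n^{1/2}\hat v_n=-W_n/(kc_0)+O_p(n^{-1/6}).$$

Finally, $F_\beta(\theta)=E(\beta\theta+O(\beta^2))$, so by Lemma 1 it may be replaced in (7) by $E(\beta\theta)$. Any sets $F$ and $F'$ satisfy

$$2(F-B)(F'-B)=|F-B|+|F'-B|-|F-F'|.$$

Hence (7) follows from Lemma 2(c) and (5). □

Theorem 2 comprises Theorems 7 and 8 of Davies (1992), where $W$ is written $V(B_\tau(0))$ and $\operatorname{tr}\Xi^2$ is written $\|\lambda\|^2$. The constants in those theorems are the coefficients of $v$, $\|\mu\|^2$ and $\|\lambda\|^2$ in his expansion (6) of the mass of an ellipsoid. They are printed as $c_0$, $c_2$ and $c_2-c_0/2$. The first lacks a factor $k$, since volume is proportional to $(1+v)^k$. The third cannot be correct, since a change of the unit of length alters $c_2$ but leaves both $c_0$ and the true coefficient unchanged. Lemma 2 and (1) give the values $kc_0$, $c_2$ and $c_3$ used here.

We also verify that the limit $\theta^*=(\Xi^*,\mu^*)$ is not Gaussian. The theorem of Fernique (1970) states that the supremum norm $S$ of a continuous zero-mean Gaussian process on a compact set satisfies $\mathbb E\exp(cS^2)<\infty$ for some $c>0$. Now $Z(\theta^*)\ge q(\theta^*)$, and $Z(r\,\cdot)$ has the law of $r^{1/2}Z$. Therefore

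$$\Pr(r\le|\theta^*|\le2r)\le\Pr\Big(\sup_{|\theta|\le2}Z(\theta)\ge cr^{3/2}\Big)\le Ce^{-cr^3}.$$

A Gaussian vector with such tails is constant. But $\theta^*$ is symmetrically distributed by (5). It is also nonzero with positive probability, since $\Pr(Z(\theta)>q(\theta))>0$ for $\theta\ne0$.

## APPENDIX

**Proof of Lemma 5.** Let $\Delta_j$ be the maximum of $|G(t)-G(t')|$ over pairs in $2^{-j}\mathbb Z^d\cap[-1,1]^d$ with $|t-t'|\le2^{-j}$. There are at most $C_d2^{jd}$ such pairs. Bounding $\Delta_j^{4d}$ by the sum over these pairs gives

$$\mathbb E\Delta_j\le(C_d2^{jd})^{1/(4d)}\kappa2^{-j/2}\le C_d\kappa2^{-j/4}.$$

If $|t-t'|\le2^{-l}$, round the coordinates of $t$ and $t'$ down to multiples of $2^{-j}$ for $j=l,l+1,\dots$. By continuity, $|G(t)-G(t')|\le2\sum_{j\ge l}\Delta_j$. Now choose $l$ with $2^{-l-1}<\delta\le2^{-l}$. □

**Proof of Lemma 7.** We differentiate the maximum along a perturbation, a known method used for example by Pimentel (2014) and Ota (2026). Let $\Gamma$ be the covariance of $Y$. Fix an integer $j\ge1$ and a point $a\in\Theta$ with $\Gamma(a,a)>0$. The variable $\xi=Y(a)/\Gamma(a,a)$ has a density and is independent of $\tilde Y=Y-\xi\,\Gamma(\cdot,a)$. Given $\tilde Y$, the function

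$$\psi(x)=\max_{|\theta|\le j}\big(\tilde Y(\theta)+x\Gamma(\theta,a)\big)$$

is convex, and hence differentiable outside a countable set. It is therefore almost surely differentiable at $\xi$. Each maximizer $\theta$ of $Y$ with $|\theta|\le j$ defines a supporting line of $\psi$ at $\xi$, so $\Gamma(\theta,a)=\psi'(\xi)$. If instead $\Gamma(a,a)=0$, then $\Gamma(\cdot,a)$ vanishes identically.

Let $j$ run through the positive integers and $a$ through a countable dense set. Almost surely, any two maximizers $\theta$ and $\theta'$ satisfy $\Gamma(\theta,a)=\Gamma(\theta',a)$ for all these $a$, and so for all $a$ by continuity. The choices $a=\theta$ and $a=\theta'$ give $\Gamma(\theta,\theta)-2\Gamma(\theta,\theta')+\Gamma(\theta',\theta')=0$, whence $\theta=\theta'$. □
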